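# Pointwise and Overall Minmax Regret for Statistical Treatment Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regular parametric models with two treatments, the plug-in rule is locally asymptotically minmax for regret at each covariate value. We ask how it performs when regret is averaged over a known covariate distribution before the worst case is taken. Its local asymptotic maximum regret is at most $C=1.4188\ldots$ times the minmax value, and $C$ cannot be lowered. We find the exact leading term of the minmax value as the number of parameters grows, whenever the standardized gradient of the treatment effect is isotropic and its quadratic forms concentrate. In all such models with an intercept, the ratio tends to $C$. In fixed dimension, we characterize exact minmaxity of the plug-in rule when the gradient directions are indecomposable and infinite in number. With finitely many directions, not all orthogonal, it fails for almost every covariate distribution.

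## 1 Introduction

A planner who assigns treatments using experimental data usually faces a heterogeneous population. Manski (2004) evaluates a treatment rule by averaging its regret over that population and then taking the worst case over the unknown parameter. Hirano and Porter (2009) fix one covariate value, and show that the plug-in rule based on an efficient estimator is locally asymptotically minmax. The preliminary version of their paper (HP, Section 2.2) connects the two problems by asserting that a rule which is minmax at each covariate value is minmax overall. This is not true in general, because a single prior must be least favorable for all covariate values at once. Their pointwise theorems are unaffected, but the assertion raises a question: how much is lost by treating each covariate value separately, and when is nothing lost?

In this paper, we study this question for two treatments in the local asymptotic framework of HP. The overall maximum regret of the plug-in rule is at most $1.4188\ldots$ times the minmax value. Our main result shows that this factor is approached in a large class of ordinary models. One example is homoskedastic linear regression with an intercept and many log-concave covariates, drawn from the target population. Another has many independent covariates with bounded standardized fourth moments. In these models the minmax value has the same leading term whatever the covariate distribution, and the plug-in rule needs about twice the sample size to match it. Here the sample size tends to infinity before the number of covariates does.

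The difficulty is to construct a better rule. Shrinking all coefficients by a common positive factor changes no decisions. We instead split the estimate into a part of low complexity, which we keep, and a part whose effects are nearly normally distributed across the population, which we shrink. The construction rests on a uniform version of Stein's identity for random projections.

We then consider exact optimality in fixed dimension. Invariance under a reflection group is sufficient, but it is exceptional. With finitely many groups and unrestricted effects, the plug-in rule is minmax if and only if the group estimates are uncorrelated. In a linear model with an intercept and a covariate density, it is minmax for exactly one covariate distribution, a Student distribution with two degrees of freedom.

Earlier work establishes the optimality of separate decisions under independence: see Stoye (2009) for finite samples, and Koch, Chou, Bibaut, and Kallus (2026, Theorem 1) for independent normal estimates. Ishihara and Kurisu (2022) obtain gains from shrinkage by bounding the heterogeneity of effects, whereas our local parameter is unrestricted. Closest to our results are lower bounds for linear optimization in terms of Gaussian width. Maiti, Xu, and Jamieson (2026) derive one from a normal prior, an idea we reuse. Yang and Yuan (2026, Proposition 2.1) obtain the constant $1-1/\sqrt2$, which together with the pointwise bound of HP implies a ratio of at most $1.455$. Lowering this to $1.4188\ldots$ is elementary. Our contribution is the matching upper bound on the minmax value, and the analysis of exact optimality.

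Section 2 sets up the problem and its limiting form. Section 3 finds the cost of pointwise rules, and Section 4 asks when that cost is zero. Proofs are collected in the Appendix.

## 2 Statistical Treatment Assignment Problem

### 2.1 Regular Parametric Models

Individuals have a covariate $X$ with known distribution $F_X$. The welfare gain from treatment is $g(x,\theta)$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^k$. After observing data $Z_n\sim P^n_\theta$, the planner treats with probability $\delta(x,Z_n)$. When the gain is $t$, regret is
$$\ell(t,\delta)=t^+-t\delta .$$
This is Loss C of HP. Fix $\theta_0$ and let $\theta_n(h)=\theta_0+I_{\theta_0}^{-1/2}h/\sqrt n$.

**Assumption 1.**

(i) The model is locally asymptotically normal at $\theta_0$, with nonsingular information matrix $I_{\theta_0}$.

(ii) Each $g(x,\cdot)$ has a derivative $\dot g(x)$ at $\theta_0$ and is Lipschitz on $\Theta$ with constant $K(x)$, where $EK(X)<\infty$.

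(iii) There is a $\Theta$-valued estimator $\hat\theta$ such that, for every $h$, under $\theta_n(h)$, the sequence $\sqrt n I_{\theta_0}^{1/2}(\hat\theta-\theta_0)$ is uniformly integrable and converges in distribution to $N(h,I_k)$.

The plug-in rule is $1(g(x,\hat\theta)>0)$. The *overall local maximum regret* of a sequence of rules is
$$\sup_{H\subset\mathbb R^k\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in H}\ \sqrt n\,E_{\theta_n(h)}\int \ell\big(g(x,\theta_n(h)),\delta_n(x,Z_n)\big)\,dF_X(x).$$

### 2.2 The Limit Experiment

Only individuals who are indifferent at $\theta_0$ matter at this scale. Define the standardized gradient
$$\gamma(x)=I_{\theta_0}^{-1/2}\dot g(x)\,1(g(x,\theta_0)=0),\qquad G=\gamma(X),$$
and assume $E|G|>0$. In the limit experiment the planner observes $Z\sim N(h,I_k)$, independent of $X$. The minmax regret is
$$V=\inf_\delta\sup_{h\in\mathbb R^k}E_h\,\ell(G\cdot h,\delta(X,Z)).$$

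Let $\mu$ be the symmetric measure on the unit sphere defined by
$$\mu(A)=\tfrac12E\big[|G|\{1(G/|G|\in A)+1(-G/|G|\in A)\}\big].$$
With $\psi(t)=|t|\Phi(-|t|)$, the limiting plug-in rule $1(\gamma(x)\cdot Z>0)$ has regret and maximum regret
$$\hat R(h)=\int\psi(u\cdot h)\,d\mu(u),\qquad \hat V=\sup_h\hat R(h).$$

**Proposition 1.** *Under Assumption 1, the infimum of overall local maximum regret over all sequences of rules is $V$, and the plug-in rule has value $\hat V$. Moreover, $V$ is the supremum of Bayes regret over finitely supported priors, and depends on the model only through $\mu$.*

**Proof:** see Appendix.

## 3 The Cost of Pointwise Rules

### 3.1 A Bound for All Models

Let $\psi^*=\max_t\psi(t)=0.16997\ldots$, attained at $\tau^*\approx0.7518$. Define
$$v^*=\frac1{\sqrt{2\pi}}\max_{\tau\ge0}\Big(\tau-\frac{\tau^2}{\sqrt{1+\tau^2}}\Big)=\frac1{\sqrt{2\pi}}\Big(\frac{\sqrt5-1}{2}\Big)^{5/2}=0.11979\ldots\tag{1}$$
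and $C=\psi^*/v^*=1.4188\ldots$.

**Proposition 2.** *For every distribution of $G$ with $0<E|G|<\infty$,*
$$v^*E|G|\le V\le\hat V\le\psi^*E|G|.$$

**Proof:** see Appendix.

Hence $\hat V\le CV$. Since regret is of order $n^{-1/2}$, multiplying the sample size by $C^2\approx2.013$ always compensates for using the plug-in rule.

### 3.2 Models with Many Covariates

Now consider a sequence of problems indexed by $k$, satisfying
$$E[GG^\top]=I_k,\qquad \Delta_k:=\sup_{A=A^\top,\ \|A\|_{op}\le1}\frac{E|G^\top AG-\operatorname{tr}A|}{k}\to0.\tag{2}$$
The second condition is familiar from the Marchenko–Pastur theorem (Bai and Zhou 2008; Yaskov 2016).

**Example 1.** Suppose that $g(x,\theta)=\alpha+\beta\cdot x$ and $\theta_0=0$. We observe independent draws of $(X,Y)$, where $X\sim F_X$ and $Y=g(X,\theta)+\epsilon$ with independent $\epsilon\sim N(0,1)$. Up to a rotation, $G=(1,\tilde X)$, where $\tilde X$ is $X$ standardized to have mean zero and identity covariance.

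If the coordinates of $X$ are independent with uniformly bounded standardized fourth moments, then $\operatorname{Var}(\tilde X^\top A\tilde X)=O(k)$ for $\|A\|_{op}\le1$. If $\tilde X$ has Poincaré constant $C_P$, this variance is at most $4C_Pk$. For log-concave distributions, $C_P=O(\log k)$ (Klartag 2023). In both cases (2) holds.

It is useful to allow a known offset. For a measurable function $a$, let $V(a)$ be the minmax regret when the gain is $a(X)+G\cdot h$, so that $V(0)=V$. We say that the model has an intercept if $G\cdot h_0=1$ almost surely for some $h_0$. The following is our main result.

**Theorem 1.** *Under (2),*
$$\lim_{k\to\infty}\frac{V}{\sqrt k}=\lim_{k\to\infty}\frac{\sup_aV(a)}{\sqrt k}=v^*.$$
*If each model also has an intercept, then $\hat V/\sqrt k\to\psi^*$, and so $\hat V/V\to C$.*

**Proof:** see Appendix.

A condition such as (2) is needed. For $k$ equally likely groups with independent, equally precise estimates, $G$ is isotropic but $V=\psi^*\sqrt k$.

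To describe the key step, let $f=f(X)$ be complex valued with $|f|\le1$, and define
$$r_f(v)=E\big[(G-iv)\,f\,e^{iv\cdot G}\big],\qquad v\in\mathbb R^k.$$
If $G$ is standard normal and independent of $f$, then $r_f=0$ by Stein's identity. In general these vectors need not be small, but a random direction is nearly orthogonal to all of them.

**Lemma 1.** *Assume (2), and let $\varepsilon\sim N(0,I_k/k)$. For every $L<\infty$,*
$$w_k(L):=\sup_{\mathcal F}E\max_{f\in\mathcal F}\sup_{|v|\le L}\varepsilon\cdot\operatorname{Re}r_f(v)\to0,$$
*where $\mathcal F$ ranges over nonempty families of at most $4(k+1)$ functions bounded by one in modulus.*

**Proof:** see Appendix.

Classical results on random projections concern typical directions (Diaconis and Freedman 1984; Hall and Li 1993). We need uniformity in $v$ because the planner's coefficients depend on the noise. The proof uses the Gaussian smoothing device of Catoni and Giulini (2017). Our use of the lemma is modeled on the decompositions of Frieze and Kannan (1999) and Eldan (2018), followed by James–Stein shrinkage.

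Theorem 1 shows that Proposition 2 is sharp. Because it allows offsets, it also shows that sharpness does not depend on restrictions linking the effects in different groups.

**Corollary 1.** *The supremum of $\hat V/V$ over models satisfying Assumption 1 is $C$. It remains $C$ among models with finitely many covariate values and $g(x,\theta)=\theta_x$ unrestricted.*

**Proof:** see Appendix.

### 3.3 Rules That Do Not Use the Covariate Distribution

The rule behind Theorem 1 uses $F_X$. No rule that ignores $F_X$ has a better guarantee than the plug-in rule. Let $C_k$ be the supremum of $\hat V/V$ over distributions of $G$ on $\mathbb R^k$, so that $C_k\to C$.

**Proposition 3.** *Suppose that one rule $\delta(\gamma,z)$, defined on $\mathbb R^k\times\mathbb R^k$, has maximum regret at most $cV$ for every distribution of $G$. Then $c\ge C_k$.*

**Proof:** see Appendix.

## 4 Exact Minmaxity of the Plug-in Rule

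We may assume that the support of $\mu$ spans $\mathbb R^k$, by discarding the orthogonal complement. Call $\mu$ *decomposable* if its support lies in $L\cup L^\perp$ for a proper nonzero subspace $L$. In that case $\hat V$ is the sum of its values on the two components. So is $V$, as one sees from product priors and separate rules. It therefore suffices to study indecomposable $\mu$. For $k=1$, HP show that $\hat V=V$. Let $s_u$ denote reflection in $u^\perp$.

**Theorem 2.** *Let $k\ge2$, and let $\mu$ be indecomposable with support spanning $\mathbb R^k$.*

*(A) If $\mu$ is invariant under $s_u$ for every $u$ in its support, then $\hat V=V$.*

*(B) If the support is infinite, then $\hat V=V$ if and only if $\mu$ is uniform on the sphere.*

*(C) Suppose the support consists of $m$ fixed pairs $\pm u_1,\dots,\pm u_m$, with weights $w_j=\mu(\{\pm u_j\})$. Then $\hat V>V$ for Lebesgue-almost every $w\in(0,\infty)^m$. If $m=k$, then $\hat V>V$ for every $w$.*

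**Proof:** see Appendix.

The case $m=k$ covers finitely many groups with unrestricted effects, all indifferent at $\theta_0$. There the plug-in rule is minmax exactly when the efficient group estimates are asymptotically uncorrelated.

**Example 2.** Let $g(x,\theta)=\alpha+\beta\cdot x$ with $x\in\mathbb R^p$ and $\theta_0=0$, and let the information matrix be arbitrary. Up to rotation and scale, $\gamma(x)=(1,y)$ for an invertible affine function $y$ of $x$. Surface measure has density proportional to $(1+|y|^2)^{-(p+1)/2}$ in these coordinates. So if $X$ has a density, the plug-in rule is minmax if and only if $y$ has density proportional to
$$(1+|y|^2)^{-(p+2)/2}.$$
This is a Student distribution with two degrees of freedom. In particular, the plug-in rule is never minmax when $X$ has a density and finite variance.

Discrete exceptions exist. If $p=1$ and $y$ takes the values $-\sqrt3,0,\sqrt3$ with probabilities $\frac14,\frac12,\frac14$, then $\mu$ is uniform on a regular hexagon and part (A) applies.

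## 5 Conclusion

For two treatments in regular parametric models, solving the assignment problem pointwise raises overall local maximum regret by a factor of at most $1.4188\ldots$. This is the best guarantee available across all such models without using the covariate distribution. The full factor is lost asymptotically in models that have an intercept and satisfy (2).

Two questions remain open. We give no rate in Theorem 1, and we do not claim that the rule in its proof is computationally practical. We also do not know whether the exceptional weights in Theorem 2(C) are only those covered by part (A).

## 6 Appendix: Proofs

We use one fact repeatedly. Under the uniform prior on $\{h,s_uh\}$, the posterior mean of $u\cdot h$ is $t\tanh(t\,u\cdot Z)$, where $t=|u\cdot h|$. Thus the plug-in decision at $u$ is Bayes for every prior invariant under $s_u$.

**Proof of Proposition 1:**

Rules in the limit experiment form a convex, weak\* compact subset of $L^\infty(F_X\otimes\mathrm{Leb})$. Regret at each $h$ is affine and weak\* continuous in the rule. By the minimax theorem (Sion 1958), $V=\sup_\pi B(\pi)$, where $B(\pi)$ is Bayes regret and $\pi$ is finitely supported. Bayes rules can be found separately for each $x$. Bayes regret at $x$ is even and positively homogeneous in $\gamma(x)$, so $B(\pi)$ depends only on $\mu$.

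Fix such a $\pi$ and an $x$ with $g(x,\theta_0)=0$. Write $t_{n,h}=\sqrt n\,g(x,\theta_n(h))\to\gamma(x)\cdot h$. Let $L_{n,h}$ be the likelihood ratio of $\theta_n(h)$ to $\theta_0$. The scaled Bayes regret of any rule at $x$ is at least
$$E_{\theta_0}\min\Big\{\sum_h\pi_ht_{n,h}^+L_{n,h},\ \sum_h\pi_ht_{n,h}^-L_{n,h}\Big\}.$$
By local asymptotic normality and the Portmanteau lemma, the lower limit is at least the Bayes regret at $x$ in the limit experiment. Fatou's lemma gives the lower bound $V$.

For the plug-in rule, the delta method and dominated convergence show that the values of $x$ with $g(x,\theta_0)=0$ contribute $\hat R(h)$ in the limit. At other values, put $D_n=K(x)|\hat\theta-\theta_n(h)|$. Regret there is at most $D_n1(|g(x,\theta_n(h))|\le D_n)$. By uniform integrability and dominated convergence, these values contribute $o(n^{-1/2})$. The plug-in rule therefore has value $\hat V$.

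Finally, take any rule $\delta$ in the limit experiment. With $\eta\sim N(0,I_k)$, set
$$\delta^\epsilon(x,z)=E\,\delta\big(x,(z+\epsilon\eta)/\sqrt{1+\epsilon^2}\big).$$
This rule is continuous in $z$, and its maximum regret is $\sqrt{1+\epsilon^2}$ times that of $\delta$. Apply it to $\sqrt nI_{\theta_0}^{1/2}(\hat\theta-\theta_0)$ where $g(x,\theta_0)=0$, and use the plug-in rule elsewhere. The scaled regret converges to that of $\delta^\epsilon$ for every $h$. Letting $\epsilon\to0$ completes the proof. $\square$

**Proof of Proposition 2:**

The upper bound follows from $\psi\le\psi^*$. Under the prior $N(0,\tau^2I_k)$, the posterior mean of $h$ is distributed as $N(0,\tau^4(1+\tau^2)^{-1}I_k)$. Bayes regret is therefore
$$E(G\cdot h)^+-E(G\cdot E[h|Z])^+=\frac{E|G|}{\sqrt{2\pi}}\Big(\tau-\frac{\tau^2}{\sqrt{1+\tau^2}}\Big).$$
With $s=\tau/\sqrt{1+\tau^2}$, the term in parentheses equals $s\sqrt{(1-s)/(1+s)}$. It is maximized where $s^2+s=1$, which gives (1) and the lower bound. $\square$

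**Proof of Lemma 1:**

The coordinates of $G$ are orthonormal in $L^2$. Bessel's inequality gives $|E[Gf]|^2\le E|f|^2$, and hence $|r_f(v)|\le1+|v|$.

For real $f$ with $|f|\le1$, the matrix $A=E[(GG^\top-I_k)f]$ has $\|A\|_{op}\le2$. Thus
$$\|A\|_F^2=E[(G^\top AG-\operatorname{tr}A)f]\le2k\Delta_k.$$
For complex $f$, the Jacobian of $r_f$ at $v$ is
$$iE[(GG^\top-I_k)fe^{iv\cdot G}]+v\,E[G^\top fe^{iv\cdot G}].$$
Its Frobenius norm is therefore at most $2\sqrt{k\Delta_k}+|v|$, for every $v\in\mathbb R^k$.

Fix $\rho>0$, put $\sigma=\rho/\sqrt k$, and let $\eta\sim N(0,I_k)$. Below, $o(1)$ terms are measured in Euclidean norm and are uniform in $f$ and $|v|\le L$. Integrating over $\eta$,
$$\bar r_f(v):=E\,r_f(v+\sigma\eta)=E\big[((1+\sigma^2)G-iv)fe^{iv\cdot G}e^{-\sigma^2|G|^2/2}\big]=e^{-\rho^2/2}r_f(v)+o(1).\tag{3}$$
The last step uses Bessel's inequality and the fact that $|G|^2/k\to1$ in probability, which follows from (2).

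By the Gaussian Poincaré inequality,
$$E|r_f(v+\sigma\eta)-\bar r_f(v)|^2\le\sigma^2(8k\Delta_k+2L^2+2\rho^2)\to0.$$
Hence $E|r_f(v+\sigma\eta)|^2\le m_k^2$ for constants $m_k\to e^{-\rho^2/2}(1+L)$.

Write $\xi=\sqrt k\,\varepsilon$ and $p_f=\operatorname{Re}r_f$. For $\lambda>0$, let
$$\Xi=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}E_\eta\exp\big\{\lambda\,\xi\cdot p_f(\sigma\eta)-\tfrac12\lambda^2|p_f(\sigma\eta)|^2\big\}.$$
Then $E\,\Xi=1$. Apply the variational formula for relative entropy, changing the law of $\sigma\eta$ to $N(v,\sigma^2I_k)$ and the uniform law on $\mathcal F$ to a point mass. Simultaneously for all $f\in\mathcal F$ and $|v|\le L$, we obtain
$$\lambda\,\xi\cdot\operatorname{Re}\bar r_f(v)\le\tfrac12\lambda^2m_k^2+\frac{L^2k}{2\rho^2}+\log|\mathcal F|+\log\Xi.$$
Take suprema and expectations, use $E\log\Xi\le0$, and optimize over $\lambda$. This gives
$$E\max_f\sup_{|v|\le L}\varepsilon\cdot\operatorname{Re}\bar r_f(v)\le m_k\big(L/\rho+o(1)\big).$$
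By (3) and $E|\varepsilon|\le1$, we have $\limsup_kw_k(L)\le L(1+L)/\rho$. Since $\rho$ is arbitrary and $w_k(L)\ge0$, the result follows. $\square$

**Proof of Theorem 1:**

By (2), $|G|/\sqrt k\to1$ in $L^2$. Proposition 2 then gives $\liminf V/\sqrt k\ge v^*$ and $\limsup\hat V/\sqrt k\le\psi^*$. With an intercept, $\hat R(\tau^*\sqrt k\,h_0)/\sqrt k\to\psi^*$. It remains to bound $V(a)$ from above.

Divide the parameter, data and offset by $\sqrt k$. We now observe $Z=h+\varepsilon$ with $\varepsilon\sim N(0,I_k/k)$, and we must obtain regret $v^*+o(1)$ uniformly in $a$ and $h$.

*Step 1: the rule.* By Lemma 1, there are integers $L=L_k\to\infty$ with $2^{L^2}w_k(L)\to0$. Let
$$\mathcal F=\{\pm(\tanh a)^l,\ \pm i(\tanh a)^l:\ 0\le l\le k\}.$$
Let $W$ be the closed convex hull of $\{\operatorname{Re}r_f(v):f\in\mathcal F,\ |v|\le L\}$. This set is symmetric, and it also contains the vectors $\operatorname{Im}r_f(v)$.

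Let $D_j$ be the squared distance from $Z$ to $2^jW$. These numbers decrease, and $D_0\le|Z|^2$. So there is a first $j\in\{0,\dots,L^2-1\}$ with $D_j-D_{j+1}\le|Z|^2/L^2$. Let $b$ be the projection of $Z$ onto $2^jW$, and put
$$y=Z-b,\qquad c=(1-|y|^{-2})^+.$$
Note that $|b|,|y|\le|Z|$. The rule $\delta_a$ treats when
$$a(x)+\gamma(x)\cdot(b+cy)>0.$$

Realized regret is at most the absolute error of this estimated gain. Since $|(1-c)y|\le1$, regret given the data is at most
$$|(1-c)y-\varepsilon|\le1+|\varepsilon|.\tag{4}$$
In particular, $\delta_a$ has expected regret at most $2$ for every $h$.

For $w\in2^jW$ we have $b\pm w/L\in2^{j+1}W$, so $|y\mp w/L|^2\ge|y|^2-|Z|^2/L^2$. Expanding the square gives
$$|y\cdot w|\le\frac{|w|^2+|Z|^2}{2L}\qquad\text{for all }w\in2^jW.\tag{5}$$

*Step 2: bounded parameters.* Fix $M$, and take any sequences of offsets and of parameters with $|h|\le M$. We show that the regret of $\delta_a$ has upper limit at most $v^*$.

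The three quantities
$$|\varepsilon|-1,\qquad \varepsilon\cdot h,\qquad \sup_{w\in2^{L^2}W}|\varepsilon\cdot w|$$
tend to zero in probability. Choose events of probability tending to one on which they tend to zero uniformly. By (4), the complementary events contribute $o(1)$. It therefore suffices to bound regret given the data, along any deterministic sequence of values of $\varepsilon$ in these events.

Along such a sequence $|Z|$ is bounded, $\varepsilon\cdot b\to0$, and $\varepsilon\cdot y\to1$. Also $y\cdot b\to0$ by (5). Pass to a subsequence along which $|y|^2\to1+\tau^2$ for some $\tau\ge0$ and, as functions of $X$,
$$(\tanh a(X),\ G\cdot b,\ G\cdot y,\ G\cdot\varepsilon)\rightsquigarrow(T,B,U,N).$$
This is possible because second moments are bounded.

Fix $l$ and real numbers $q,s,t$. Take $f=(\tanh a)^l$ and $v=qb+sy+t\varepsilon$. The vectors $v$ and $r_f(v)$ are bounded, and for large $k$ the real and imaginary parts of $r_f(v)$ lie in $W$. By (5) and the choice of events,
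$$y\cdot r_f(v)\to0,\qquad \varepsilon\cdot r_f(v)\to0.$$
Also $y\cdot v\to(1+\tau^2)s+t$ and $\varepsilon\cdot v\to s+t$. By uniform integrability, the function $\chi(s,t)=E[T^le^{i(qB+sU+tN)}]$ satisfies
$$\partial_s\chi=-((1+\tau^2)s+t)\chi,\qquad\partial_t\chi=-(s+t)\chi.$$
Thus
$$\chi(s,t)=\chi(0,0)\exp\{-((1+\tau^2)s^2+2st+t^2)/2\}.$$
Since $T$ is bounded and $l,q$ are arbitrary, $(U,N)$ is centered normal and independent of $(T,B)$. The variable $S=U-N$ has variance $\tau^2$ and is independent of $N$. Hence $E[S|U]=c_\infty U$, where $c_\infty=\tau^2/(1+\tau^2)=\lim c$.

If $\tau=0$, the left side of (4) tends to zero, and so does regret.

Suppose $\tau>0$, and put $O=\tanh^{-1}T+B\in[-\infty,\infty]$. The true and estimated gains converge to $O+S$ and $O+c_\infty U$. Extend the loss by zero at $O=\pm\infty$. It is then continuous in the underlying variables except where $O+c_\infty U=0$, an event of probability zero. It is uniformly integrable, being dominated by $|G\cdot((1-c)y-\varepsilon)|$. Expected loss therefore converges.

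Given $O=o$ finite, and writing $\tau_1=\tau^2/\sqrt{1+\tau^2}$, the limiting expected loss is
$$E(o+S)^+-E(o+c_\infty U)^+=E(o+\tau N)^+-E(o+\tau_1N)^+\le(\tau-\tau_1)EN^+\le v^*.$$

*Step 3: unbounded parameters.* We split the observation by adding noise, as in Leiner et al. (2025). Fix $\epsilon>0$ and draw an independent copy $\varepsilon'$ of $\varepsilon$. Then
$$Z'=Z+\varepsilon'/\epsilon\qquad\text{and}\qquad Z''=Z-\epsilon\varepsilon'$$
are independent. Round $Z'$ to a nearest point $h'$ of the countable lattice $k^{-1/2}\mathbb Z^k$. With $M=2\sqrt{1+\epsilon^{-2}}+1$, we have $P(|h-h'|\le M)\to1$ uniformly in $h$.

Put $s=\sqrt{1+\epsilon^2}$. Given $h'$, the observation $(Z''-h')/s$ is $N((h-h')/s,\,I_k/k)$. Apply the rule of Step 1 to this observation, with offset $(a+\gamma\cdot h')/s$. Its regret is at most $s(v^*+o(1))$ when $|h-h'|\le M$, and at most $2s$ otherwise. Averaging over $\varepsilon'$ gives a randomized rule with maximum regret at most $sv^*+o(1)$, uniformly in $a$. Let $\epsilon\to0$. $\square$

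**Proof of Corollary 1:**

By Proposition 2, it suffices to exhibit unrestricted models whose ratio tends to $C$. Let $X$ be uniform on $\{-1,1\}^p$. Consider the normal location model
$$Z_x=\theta_x+x\cdot\xi+\zeta_x,\qquad x\in\{-1,1\}^p,$$
where the coordinates of $\xi$ and $\zeta$ are independent standard normal. Independent replications of this model satisfy Assumption 1 at $\theta_0=0$. Since $\theta$ is unrestricted, $\hat V=\psi^*\sqrt{p+1}$.

Write $\theta_x+\zeta_x=a(x)+x\cdot h$, with $a$ orthogonal to linear functions of $x$. The data reveal $a$ and $h+\xi$. Round each $a(x)$ to an integer, and use a nearly minmax rule for that offset with $G=X$. Given $\zeta$, this is the problem of Theorem 1, except that each gain is changed by at most $|\zeta_x|+1/2$. The loss is 1-Lipschitz in the gain, and $X$ satisfies (2). Hence $V\le(v^*+o(1))\sqrt p$. $\square$

**Proof of Proposition 3:**

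Average the rules $\delta(Q\gamma,Qz)$ and $1-\delta(-Q\gamma,Qz)$ over a uniformly distributed orthogonal matrix $Q$. The resulting rule has the same guarantee, because replacing $G$ by $\pm QG$ does not change $V$.

Its regret $\rho(\gamma,h)$ at a given gradient satisfies $\rho(\gamma,h)=\rho(\pm Q\gamma,Qh)$. In particular, $\rho(\gamma,h)=\rho(\gamma,s_uh)$ for $u=\gamma/|\gamma|$. The plug-in decision is Bayes for the uniform prior on $\{h,s_uh\}$, so $\rho(\gamma,h)\ge|\gamma|\psi(u\cdot h)$. Thus $cV\ge\hat V$ for every distribution of $G$. $\square$

**Proof of Theorem 2:**

**(A)** Fix $h$. Let $\pi$ be the invariant distribution on its orbit under the closed group generated by the reflections. The plug-in rule is Bayes for $\pi$, and $\hat R$ is constant on the orbit. Hence $V\ge\hat R(h)$ for every $h$.

**A necessary condition.** We first show, by induction on dimension, that maximizing sequences for $\hat R$ are bounded whenever the support of $\mu$ spans the space. Suppose that $\hat R(h_n)\to\hat V$, $|h_n|\to\infty$, and $h_n/|h_n|\to v$. By bounded convergence, $\hat V\le\sup\hat R_0$, where $\hat R_0$ is the contribution of directions in $v^\perp$. By induction, $\hat R_0$ has a maximizer $h_0$, and it is constant along $h_0+tv$. The remaining directions have positive mass, so they make a positive contribution for some $t$. This gives $\hat R(h_0+tv)>\hat V$, a contradiction.

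The set $\mathcal M$ of maximizers is therefore compact and nonempty. It excludes $0$.

Now suppose that $\hat V=V$, and take priors with $B(\pi_n)\to\hat V$. Since
$$B(\pi_n)\le\int\hat R\,d\pi_n\le\hat V,$$
a subsequence converges weakly to a prior $\pi$ on $\mathcal M$. Define
$$P(z)=\int e^{h\cdot z-|h|^2/2}\,d\pi(h),$$
and define $P_n$ likewise from $\pi_n$. Then $\nabla P_n\to\nabla P$ pointwise. With $\phi_k$ the standard normal density,
$$\int\hat R\,d\pi_n-B(\pi_n)=\iint\big[\operatorname{sgn}(u\cdot z)\,u\cdot\nabla P_n(z)\big]^-\phi_k(z)\,dz\,d\mu(u)\to0.$$
Fatou's lemma and continuity give
$$(u\cdot z)\,(u\cdot\nabla P(z))\ge0\qquad\text{for all }z\in\mathbb R^k,\ u\in\operatorname{supp}\mu.\tag{6}$$
In particular, $u\cdot\nabla P$ vanishes on $u^\perp$.

**(B)** Sufficiency follows from (A). For necessity, we first show that $P$ is rotation invariant.

Let $P^{(d)}$ be the homogeneous Taylor components of $P$, and extend the dot product bilinearly to $\mathbb C^k$. Let $\mathcal U$ be the set of $u\in\mathbb C^k$ such that $u\cdot\nabla P^{(d)}(Au)=0$ for all $d$ and all antisymmetric $A$. This is an algebraic cone containing $\operatorname{supp}\mu$. For $u\ne0$, the vectors $Au$ fill the hyperplane $\{z:u\cdot z=0\}$.

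We use the following fact (Harris 1992, Proposition 18.10): if an irreducible complex projective variety of positive dimension spans its ambient space, then a general hyperplane section spans the hyperplane.

Let $Y$ be an irreducible projective variety of positive dimension contained in $\mathcal U$, whose span is the complexification $L_{\mathbb C}$ of a real subspace $L$. For general $z$, the points $u\in Y$ with $u\cdot z=0$ span $L_{\mathbb C}\cap z^\perp$. Each of them is orthogonal to $\nabla P^{(d)}(z)$. Hence $Az\cdot\nabla P^{(d)}(z)=0$ for every antisymmetric $A$ with range in $L$. This holds for general $z$, and therefore for all $z$. Thus $P$ is invariant under $SO(L)$.

Because the support is infinite, its Zariski closure has a component $Y$ of this kind. So we may choose $L$ of maximal dimension, at least two, with $P$ invariant under $SO(L)$. If $L\ne\mathbb R^k$, indecomposability gives a support point $u\notin L\cup L^\perp$. Its $SO(L)$ orbit lies in $\mathcal U$ and spans $L+\mathbb Ru$. The orbit is an analytic image of a connected manifold, so its projective Zariski closure is irreducible, and it has positive dimension. The preceding paragraph then contradicts maximality.

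Thus $P$, and hence $\pi$, is rotation invariant. It follows that $\mathcal M$ contains a sphere of some radius $r>0$.

Let $H$ be a spherical harmonic of degree $2n\ge2$. By the Funk–Hecke formula,
$$\int_{S^{k-1}}\hat R(\rho v)H(v)\,dv=\rho\Lambda(\rho)\int H\,d\mu,$$
where
$$\Lambda(\rho)\propto\int_{-1}^1|t|\Phi(-\rho|t|)\,p_{2n}(t)(1-t^2)^{(k-3)/2}dt$$
and $p_{2n}$ is the orthogonal polynomial of degree $2n$ for the displayed weight. The left side of the Funk–Hecke identity and its derivative vanish at $\rho=r$. So if $\int H\,d\mu\ne0$, then $\Lambda(r)=\Lambda'(r)=0$. Since $\Lambda(\infty)=0$, Rolle's theorem gives a second positive zero of $\Lambda'$. We show that this is impossible.

Up to a nonzero constant, $\Lambda'(\rho)=J'(\rho^2/2)$, where
$$J(q)=\int_{-1}^1e^{-qt^2}p_{2n}(t)(1-t^2)^{(k-3)/2}dt\ \propto\ q^n\int_0^1e^{-qs}s^{n-1/2}(1-s)^{n+(k-3)/2}ds.$$
The second expression follows by substituting $s=t^2$, using Rodrigues' formula, and integrating by parts $n$ times. Hence $qJ'(q)/J(q)=n-E_q[y]$, where $y$ has density on $(0,q)$ proportional to
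$$e^{-y}y^{n-1/2}(1-y/q)^{n+(k-3)/2}.$$
The last exponent is positive, so this family has monotone likelihood ratio and $E_q[y]$ is strictly increasing in $q$. Therefore $J'$ has at most one positive zero.

All harmonics of positive even degree thus integrate to zero against $\mu$. Odd harmonics do so by symmetry. Hence $\mu$ is uniform.

**(C)** On $(0,\infty)$, the function $\psi$ is analytic and $\psi''(t)=(t^2-2)\phi(t)$. It follows that $\psi'>0$ on $(0,\tau^*)$ and $\psi'<0$ on $(\tau^*,\infty)$. Also, $\psi(t)-|t|/2$ is smooth on $\mathbb R$. The convex kink at zero implies that no maximizer of $\hat R$ lies in any $u_j^\perp$.

The value $\hat V$ is convex in $w$, and each $h\in\mathcal M$ gives a subgradient $(\psi(u_j\cdot h))_j$. So for almost every $w$, this vector is the same for all $h\in\mathcal M$. If $m=k$, this is true for every $w$, and each entry equals $\psi^*$.

Fix such a $w$, and suppose that $\hat V=V$. Let $\alpha_j\le\tau^*\le\beta_j$ be the positive points at which $\psi$ takes the $j$th common value. Then $|u_j\cdot h|\in\{\alpha_j,\beta_j\}$ on $\mathcal M$, so $\mathcal M$ is finite.

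Fix $i$. Choose $z\in u_i^\perp$ with two properties. First, $u_j\cdot z\ne0$ for all $j\ne i$. Second, two points of $\operatorname{supp}\pi$ have the same inner product with $z$ only if their difference is parallel to $u_i$. For small $\epsilon>0$, the vectors $z^\pm=z\pm\epsilon u_i$ have unique maximizers $h^\pm$ of $h\cdot z^\pm$ on $\operatorname{supp}\pi$. Both maximize $h\cdot z$, so $h^+-h^-=\lambda u_i$ for some $\lambda$.

Apply (6) at $tz^\pm$ and let $t\to\infty$. This shows that $u_j\cdot h^\pm$ has the sign of $u_j\cdot z^\pm$ for every $j$. Thus $u_i\cdot h^+>0>u_i\cdot h^-$, so $\lambda>0$. For $j\ne i$, the numbers $u_j\cdot h^+$ and $u_j\cdot h^-$ have the same sign. Whenever $j\ne i$ and $u_i\cdot u_j\ne0$, they are distinct, so their absolute values are $\alpha_j$ and $\beta_j$ in some order, and
$$\beta_j-\alpha_j=\lambda|u_i\cdot u_j|>0.\tag{7}$$
Such a $j$ exists by indecomposability. If $m=k$, then $\alpha_j=\beta_j=\tau^*$, which contradicts (7).

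For general $m$, move from $h^+$ toward $h^-$. Each term of $\hat R$ covered by (7) has a strictly positive initial derivative. The first-order condition at $h^+$ forces the $i$th term to have a negative derivative, so $u_i\cdot h^+=\alpha_i<\tau^*$. Likewise $u_i\cdot h^-=-\alpha_i$. Hence $\lambda=2\alpha_i$.

For $\alpha\in(0,\tau^*)$, let $\beta(\alpha)>\tau^*$ solve $\psi(\beta)=\psi(\alpha)$. The function $D(\alpha)=\beta(\alpha)-\alpha$ is analytic, has negative derivative, and maps $(0,\tau^*)$ onto $(0,\infty)$. For a nonorthogonal pair $i\ne j$, put
$$Q(\alpha)=D^{-1}(2|u_i\cdot u_j|\alpha).$$
Applying (7) in both orders gives $\alpha_j=Q(\alpha_i)$ and $\alpha_i=Q(\alpha_j)$. The map $Q\circ Q$ is analytic and bounded on $(0,\infty)$, so it has at most countably many fixed points. Therefore all the $\alpha_j$ and $\beta_j$ lie in a countable set that depends only on the directions.

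The first-order condition
$$\sum_jw_j\,\psi'(u_j\cdot h^+)\,u_i\cdot u_j=0$$
has a nonzero coefficient on $w_i$. It thus places $w$ in one of countably many fixed hyperplanes, whose union is a null set. $\square$
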